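# Short paths in the loss landscape of regularized neural networks via a metric Hirsch bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The global minima of a two-layer ReLU network with weight decay form a connected set once the width $m$ exceeds the number of samples $n$. We ask how far one must travel inside this set. For every dataset, any two minima of norm $R$ are joined by a path of minima of length $O(Rn^{3/2}\sqrt{\log n})$. With one more neuron, the same holds in every sublevel set. If the loss may rise by a small inverse-polynomial amount, the worst-case length is $R\sqrt{m/(m-n)}$, up to logarithmic factors. The main tool is a metric form of the polynomial Hirsch conjecture: two vertices of a polytope with $N$ facets are joined by an edge path whose length, in any norm, is at most $\mathrm{poly}(N)$ times the diameter.

## 1 Introduction

Different solutions of a neural network training problem can often be joined by a curve of low loss (Garipov et al., 2018). Theorems explaining this usually show that a curve exists. Existence is a weak guarantee, since a connected set can be an exponentially long maze.

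For two-layer ReLU networks with weight decay, Kim, Mishkin and Pilanci (2025) identify the optimal networks with the sparse points of an *optimal polytope*. They prove that the optimal set is connected when $m\ge n+1$. Their path exchanges neurons as the simplex method exchanges columns. It terminates because no independent set of neurons repeats, which gives an exponential bound on its length.

We ask whether a short path exists as soon as a path exists, and how much each spare neuron shortens it. With one spare neuron, the network may be confined to the edges of the polytope. Counting edges then leads to the Hirsch problem, and the bound of Kalai and Kleitman (1992) gives length $Rn^{O(\log n)}$. We bound the length without needing a good bound on the number of edges.

Our findings are:

- **Polynomial length at the critical width.** The optimal set has intrinsic diameter $O(Rn^{3/2}\sqrt{\log n})$ for all $m\ge n+1$. The constant does not depend on the data, the dimension, the loss or the regularization strength.
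- **The value of a spare neuron.** With $k=m-n$ spare neurons and tolerance $\varepsilon$, length $O(R\sqrt{m/k}\,\log^{3/2}(n/\varepsilon))$ suffices.
- **A matching example.** A planar dataset forces length $\Omega(R\sqrt{m/k})$ for every $k$, even with tolerance of order $n^{-4}$.
- **Generalizations.** The upper bounds extend to vector-valued networks, and they give short edge paths on arbitrary polytopes.

Section 2 reduces the question to polytopes. Section 3 states the main results, and Section 4 extends them. All proofs are in the appendix.

### 1.1 Related Work

**Connectivity of optimal sets.** Nguyen (2021) proves connectivity at width $n+1$ without regularization. Wang et al. (2022) treat weight decay at width about $2n$, where two pruned networks fit side by side. Kim et al. (2025), the closest work, reach $n+1$. Permuting neurons through an empty slot goes back at least to Simsek et al. (2021).

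**Lengths of connecting paths.** Freeman and Bruna (2017) estimate geodesic lengths numerically. Kuditipudi et al. (2019) construct paths with few segments under dropout stability. Lin et al. (2024) bound geodesic distances for an unregularized teacher–student model. Approximation arguments (Freeman and Bruna, 2017; Baturin, 2026) give loss barriers that decay with the width. Our bounds hold for every dataset, with zero barrier or with logarithmic dependence on it.

**Paths on polytopes.** The best general bounds we know on the number of edges are quasi-polynomial. Polynomial bounds are known in terms of condition numbers (Kitahara and Mizuno, 2013; Dadush and Hähnle, 2016). We borrow four ideas:

- The parametric, or shadow, path is due to Gass and Saaty (1955). Kelner and Spielman (2006) analyze random shadows by comparing edge lengths with a perimeter.
- Duplicating columns is the wedge construction of Klee and Walkup (1967).
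- That few scales matter, and that singular values locate them, comes from interior point methods (Vavasis and Ye, 1996; Allamigeon et al., 2022).
- Reading the dimension of a face from the Jacobian of a projection appears in Meyer and Woodroofe (2000).

### 1.2 Problem Setting and Notations

Let $X\in\mathbb R^{n\times d}$ with $n\ge2$, let $\beta>0$, and let $L:\mathbb R^n\to\mathbb R$ be convex, with the labels absorbed into $L$. A network has $m$ *slots*, and slot $j$ holds a neuron $\theta_j=(w_j,\alpha_j)\in\mathbb R^{d+1}$. The objective is

$$\mathcal L(\theta)=L\Big(\sum_{j=1}^m(Xw_j)_+\alpha_j\Big)+\frac\beta2\|\theta\|_2^2 .$$

Lengths in parameter space are Euclidean. Put $k=m-n$. A pair $\theta,\theta'$ is *admissible* if $k\ge2$, or if $k=1$ and both are global minimizers. For such a pair, write

$$R=\max(\|\theta\|_2,\|\theta'\|_2),\qquad \bar{\mathcal L}=\max(\mathcal L(\theta),\mathcal L(\theta')),\qquad K=R^2\|X\|_2\,\mathrm{Lip}(L).$$

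The Lipschitz constant is taken on the ball of radius $R^2\|X\|_2$ about $0$. We assume $R>0$. The letter $C$ denotes absolute constants.

Following Kim et al., an optimal network is *irreducible* if its nonzero neurons have linearly independent outputs on $X$. For strictly convex $L$, let $\delta$ be the least value of $\|\theta_j\|^2/\|\theta\|^2$ over nonzero neurons of irreducible optimal networks. It is positive, because these networks correspond to the vertices of the optimal polytope.

## 2 Convex Reformulations

Fix a list of unit neurons $\bar\theta_j=(\bar w_j,\bar\alpha_j)$, with repetitions allowed, and let $\phi_j=(X\bar w_j)_+\bar\alpha_j$. A network *realizes* a vector of masses $c\ge0$ if its nonzero neurons are the nonzero vectors $\sqrt{c_j}\,\bar\theta_j$, in any slots. Its objective is then the convex function

$$\mathcal G(c)=L\Big(\sum_jc_j\phi_j\Big)+\frac\beta2\|c\|_1 .$$

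Because of the square root, distance in parameter space corresponds to the Hellinger distance $\rho$. We also use a smoothed version:

$$\rho(c,c')=\|\sqrt c-\sqrt{c'}\|_2,\qquad \rho_\zeta(c,c')=\|\sqrt{c+\zeta}-\sqrt{c'+\zeta}\|_2\le\rho(c,c').$$

The length of a finite sequence is the sum of its consecutive distances.

Call $(P,u,v)$ a *standard triple* in $\mathbb R^N$ if

$$P=\{c\ge0:Ac=Au\}\subseteq\{\|c\|_1\le1\}$$

for some matrix $A$, and $u,v$ are vertices of $P$ whose supports $S,T$ are nonempty and partition $[N]$. Define the convex set

$$P^\varepsilon=\{\tilde c:\ 0\le\tilde c\le c\text{ and }\|c-\tilde c\|_1\le\varepsilon\text{ for some }c\in P\}.$$

A *$D$-chain* is a finite sequence from $u$ to $v$ in which any two consecutive points are supported within the support of one point on a face of $P$ of dimension at most $D$. For example, an edge path is a $1$-chain in $P^0=P$.

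**Proposition 1.** *Every admissible pair has a standard triple with $N\le2n+4$ and the following property. If $D\le\lceil k/2\rceil$, each $D$-chain in $P^\varepsilon$ of $\rho$-length $\Lambda$ yields a path from $\theta$ to $\theta'$ of length at most $CR(\Lambda+\sqrt{m/k})$, on which $\mathcal L\le\bar{\mathcal L}+\varepsilon K$.*

*If $L$ is strictly convex and both networks are optimal, every nonzero coordinate of every vertex of $P$ is at least $\delta/2$.*

## 3 Two-layer scalar output neural networks

### 3.1 Polynomial length at the critical width

**Theorem 1.** *Every admissible pair is joined by a path on which $\mathcal L\le\bar{\mathcal L}$ and whose length is at most*

$$CRn^{3/2}\sqrt{\log n}.$$

*If $L$ is strictly convex and both networks are optimal, length $CR\sqrt n\log(n/\delta)$ also suffices.*

The theorem follows from Proposition 1 and a statement about polytopes.

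**Theorem 2 (Metric Hirsch bound).** *Let $(P,u,v)$ be a standard triple in $\mathbb R^N$. Each of the following bounds is met by some edge path from $u$ to $v$:*

1. *$\rho_\zeta$-length at most $CN\sqrt{\log N\,\log(1+1/\zeta)}$, for any given $\zeta>0$;*
2. *$\rho$-length at most $CN^{3/2}\sqrt{\log N}$;*
3. *$\rho$-length at most $C\sqrt N\log(N/\delta)$, if all nonzero coordinates of vertices are at least $\delta$.*

The path is simple to describe. Charge each coordinate a random price relative to its size in $u$ or $v$, and follow the cheapest vertex while the exchange rate $\lambda$ between the two groups varies. Randomness makes the path short on each dyadic range of $\lambda$, however many edges it uses there.

The difficulty is that ill-conditioned data can spread the path over arbitrarily many ranges. We show that all but $O(N\log N)$ of them are negligible.

### 3.2 The value of a spare neuron

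**Theorem 3.** *For every admissible pair and every $0<\varepsilon<1$, there is a connecting path on which $\mathcal L\le\bar{\mathcal L}+\varepsilon K$ and whose length is at most*

$$CR\sqrt{\frac m{m-n}}\ \log^{3/2}\frac n\varepsilon .$$

To use the spare slots, we add an entropy term of strength $\mu$ to the random prices. The minimizer then cuts across faces, and its path has length about $\mu^{-1/2}$. The faces it visits have dimension about $\mu n$, so we can afford $\mu\approx k/n$.

### 3.3 Optimal networks that are far apart

**Theorem 4.** *For all $n\ge6$ and $m>n$, there is a dataset in $\mathbb R^2$, with squared loss and $\beta=1$, that has two global minimizers with the following property. Every path between them on which $\mathcal L\le\min\mathcal L+(4n)^{-4}$ has length at least*

$$C^{-1}R\sqrt{\frac m{m-n}} .$$

*For this dataset, $\delta\ge1/n$ and $K\le n^{C}$.*

Thus Theorem 3 is sharp up to $\log^{3/2}n$ at every width, when $\varepsilon$ is a sufficiently small fixed power of $1/n$. The second bound of Theorem 1 is sharp up to $\log n$ at $m=n+1$.

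In the example, about $n$ neurons must each travel a distance of order $R/\sqrt n$, and only $O(k)$ of them can do so at once.

## 4 Generalizations

### 4.1 Vector-valued networks

**Corollary 1.** *Theorem 3 and the first bound of Theorem 1 hold for networks with $q$ outputs, with $n$ replaced by $nq$ throughout.*

This makes the connectivity result of Kim et al. at width $nq+1$ quantitative.

### 4.2 Arbitrary polytopes

**Corollary 2.** *Let $Q$ be a polytope with $N\ge2$ facets in a normed space. Any two vertices are joined by an edge path of length at most $CN^2\sqrt{\log N}\cdot\operatorname{diam}Q$, with length and diameter measured in that norm.*

## 5 Conclusion

At width $n+1$ the optimal set is already connected by paths of polynomial length. With a small tolerance, $k$ spare neurons shorten the worst case by a factor of about $\sqrt k$, until it reaches order $R$.

Our results leave two gaps. For exact paths on badly conditioned data, the worst case lies between $\sqrt n$ and $n^{3/2}\sqrt{\log n}$, and we do not determine it. Our paths also stay below the larger endpoint loss without being monotone. We make no claim about the number of edges, so the combinatorial Hirsch problem is untouched.

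# Appendix

## A Proofs in Section 2

**Lemma A.1.**

*(a) If $|\operatorname{supp}c\cup\operatorname{supp}c'|\le m$, any realization of $c$ is joined to some realization of $c'$ by a path of length at most $\frac\pi2\rho(c,c')$. Every network on it realizes a point of $[c,c']$.*

*(b) If $|\operatorname{supp}c|\le r<m$, any two realizations of $c$ are joined by a path of constant objective and length at most $\pi\sqrt{\|c\|_1m/(m-r)}$.*

*Proof.* (a) Assign empty slots to the new neurons and follow $c(t)=(1-t)c+tc'$. By Cauchy–Schwarz, $(\sqrt{c_j}+\sqrt{c_j'})^2\le c_j(t)/(t(1-t))$. The speed is therefore

$$\frac12\Big(\sum_j\frac{(c_j'-c_j)^2}{c_j(t)}\Big)^{1/2}\le\frac{\rho(c,c')}{2\sqrt{t(1-t)}} .$$

Integrate over $[0,1]$.

(b) Neurons of total mass $M$ can be moved simultaneously into empty slots along $(\cos t\,\theta_j,\sin t\,\theta_j)$, for $0\le t\le\pi/2$. This preserves $\mathcal L$ and has length $\frac\pi2\sqrt M$.

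Sort the neurons by decreasing mass and cut them into batches of size $m-r$, the last possibly smaller. For each batch in turn, first move the occupants of its target slots to empty slots outside those targets. There is room, since at least $m-r$ slots are empty. Then move the batch to its targets.

The evicted neurons belong to no earlier batch, so their total mass is at most that of the current batch. There are at most $m/(m-r)$ batches, and Cauchy–Schwarz gives the bound. ∎

**Proof of Proposition 1.** List the normalized nonzero neurons of $\theta$ and then those of $\theta'$, keeping repetitions. The two networks realize vectors $c^\theta,c^{\theta'}$ with complementary supports. Let $B$ have columns $(\phi_j,1)$, and let $r=\operatorname{rank}B\le n+1$. Note that $\mathcal G(c)$ is a convex function of $Bc$.

*If both networks are optimal, then $r\le n$.* Otherwise some $w$ satisfies $\sum_jw_j\phi_j=0$ and $\sum_jw_j<0$. The midpoint of $c^\theta$ and $c^{\theta'}$ is strictly positive and has $\mathcal G\le\min\mathcal L$. Moving it slightly along $w$ gives $\mathcal G<\min\mathcal L$. A basic solution minimizing $\|c\|_1$ at this fit has at most $n$ nonzero entries, so it is realizable. This is a contradiction.

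Hence $m-r\ge\lceil k/2\rceil$ for every admissible pair.

By Carathéodory's theorem, there is $u^\circ\ge0$ supported on independent columns within $\operatorname{supp}c^\theta$, with $Bu^\circ=Bc^\theta$. Define $v^\circ$ in the same way from $c^{\theta'}$. Lemma A.1(a) joins $\theta,\theta'$ to realizations of $u^\circ,v^\circ$ at constant objective, with length $CR$.

Discard all unused columns and consider

$$\{(c,s_0,s_1)\ge0:\ R^2Bc=s_0Bu^\circ+s_1Bv^\circ,\ \ s_0+s_1=R^2\}.$$

On this set, $\|c\|_1\le R^2$, and $\mathcal G(c)\le\bar{\mathcal L}$ by convexity. The points $(u^\circ,R^2,0)$ and $(v^\circ,0,R^2)$ are vertices with complementary supports. Dividing by $2R^2$ gives a standard triple with $N\le2r+2$.

The constraints have rank at most $r+1$. A point on a face of dimension at most $D$ therefore has at most $r+1+D$ nonzero coordinates. One of them is $s_0$ or $s_1$, so it uses at most $r+D\le m$ neurons. Lemma A.1(a) lifts the chain with length $CR\Lambda$. Lemma A.1(b) then corrects the final assignment of slots with length $CR\sqrt{m/k}$.

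Passing from $P$ to $P^\varepsilon$ removes mass at most $2R^2\varepsilon$. This does not increase the regularizer. Since $\|\phi_j\|_2\le\|X\|_2/2$, it increases $L$ by at most $\varepsilon K$.

Finally, suppose $L$ is strictly convex and both networks are optimal. Their fits agree, since otherwise the midpoint has $\mathcal G<\min\mathcal L$, which we excluded above. So $Bu^\circ=Bv^\circ$, and the polytope is the product of $\{c\ge0:Bc=Bu^\circ\}$ and a segment. The argument above also shows that every dependence among the $\phi_j$ is a dependence among the columns of $B$. The vertices of the first factor are therefore irreducible optimal networks, which proves the last claim. ∎

## B Proofs in Section 3.1

Put $\ell=\log(1+1/\zeta)$. Cauchy–Schwarz applied to $\int_y^xt^{-1/2}\,dt$ gives

$$4(\sqrt x-\sqrt y)^2\le(x-y)\log(x/y)\qquad(x,y>0).\tag{1}$$

Use coordinates $z=(a,b)$ on $P$, where $a_j=c_j/u_j$ for $j\in S$ and $b_j=c_j/v_j$ for $j\in T$. Then $u=(\mathbf1,0)$ and $v=(0,\mathbf1)$. Draw $(\xi,\eta)$ uniformly from $[1,2]^S\times[1,2]^T$. For $\lambda>0$, let $(a(\lambda),b(\lambda))$ attain

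$$F(\lambda)=\min_{P}\ \xi^\top a+\lambda\,\eta^\top b .$$

Almost surely the optimal face is a vertex, except at finitely many $\lambda$, where it is an edge. Indeed, the objectives optimized on a face of dimension at least two lie in a subspace of codimension two. The pairs $(\xi,\eta)$ that reach this subspace for some $\lambda$ form a null set. Also, almost surely no edge direction is orthogonal to both $(\xi,0)$ and $(0,\eta)$, and no exceptional $\lambda$ is a power of two.

The only point of $P$ with $b=0$ is $u$, and the only one with $a=0$ is $v$. As $\lambda$ decreases from $\infty$ to $0$, we therefore get an edge path from $u$ to $v$. It repeats no vertex, since each vertex is optimal on an interval. By symmetry, it suffices to study $\lambda\ge1$.

Let $f(\lambda)=\lambda\,\eta^\top b(\lambda)$. Testing $u$ gives $0\le F\le2N$. Testing $z(\lambda)$ at $\lambda/2$ gives $F(\lambda)-F(\lambda/2)\ge f(\lambda)/2$. Hence

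$$\sum_{i\ge0}f(2^i)\le4N.\tag{2}$$

**Lemma B.1 (One scale).** *For $i\ge0$, the part of the path with $\lambda\in[2^i,2^{i+1}]$ has expected $\rho_\zeta$-length at most $\sqrt{\ell\,\mathbb Ef(2^i)}$.*

*Proof.* For an edge $e$, let $d_e$ be the difference of its endpoints in the coordinates $z$. Let $\mathcal N_e\subset d_e^\perp$ be the set of objectives whose optimal face is $e$. The objective $\gamma=(\xi,\lambda\eta)$ is uniform on the box $B_\lambda=[1,2]^S\times[\lambda,2\lambda]^T$. Set

$$\pi_e(\lambda)=\frac{\operatorname{vol}_{N-1}(\mathcal N_e\cap B_\lambda)}{\|d_e\|_2\,\operatorname{vol}_N(B_\lambda)} .$$

We count crossings of $\mathcal N_e$ in two ways.

*Varying one price.* Fix $\lambda\ge1$ and $j$. Let $\gamma_j$ sweep its side of $B_\lambda$, which has length $h_j\ge1$, while the other coordinates stay random. Projecting along the $j$-th axis shows that the sweep meets $\mathcal N_e$ with probability $h_j|d_{e,j}|\pi_e(\lambda)$.

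During the sweep, the optimal $c_j\in[0,1]$ is monotone. Let $\Delta_{e,j}$ be the absolute change of $\log(c_j+\zeta)$ along $e$. These changes sum to at most $\ell$ over the edges met, so

$$\sum_e\pi_e(\lambda)\,|d_{e,j}|\,\Delta_{e,j}\le\ell .$$

By (1), $\rho_\zeta(e)^2\le\frac14\sum_j(u_j+v_j)|d_{e,j}|\Delta_{e,j}$. Since $\|u+v\|_1\le2$,

$$\sum_e\pi_e(\lambda)\,\rho_\zeta(e)^2\le\ell/2.\tag{3}$$

*Varying $\lambda$.* Let $\mathcal E$ be the random set of edges traversed for $\lambda\in[2^i,2^{i+1}]$. If $e$ is traversed at objective $\gamma$, put $g_e=|\gamma_T^\top d_{e,T}|$, which is positive almost surely. Since $\eta^\top b(\lambda)$ is nonnegative and nonincreasing in $\lambda$,

$$\sum_{e\in\mathcal E}g_e\le2f(2^i).\tag{4}$$

The map $(\lambda,\gamma)\mapsto(\gamma_S,\gamma_T/\lambda)$, restricted to $\gamma\in\mathcal N_e$, has Jacobian $\lambda^{-|T|-1}g_e/\|d_e\|_2$. Also $\operatorname{vol}_N(B_\lambda)=\lambda^{|T|}$. The area formula gives

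$$\mathbb E\,\frac{1(e\in\mathcal E)}{g_e}\le\int_{2^i}^{2^{i+1}}\pi_e(\lambda)\,\frac{d\lambda}\lambda .$$

With (3), this yields $\mathbb E\sum_{e\in\mathcal E}\rho_\zeta(e)^2/g_e\le\ell/2$. Combining it with (4) by Cauchy–Schwarz proves the lemma. ∎

**Lemma B.2 (Few scales matter).** *There are at most $N$ numbers $\sigma_q>0$, independent of $(\xi,\eta)$, such that for all $\lambda>0$,*

$$f(\lambda)\le12N^2\kappa,\qquad\text{where }\ \kappa=\max_q\min(\lambda/\sigma_q,\ \sigma_q/\lambda).$$

*Proof.* The equations of $P$ read $Ua+Vb=U\mathbf1=V\mathbf1$. Both $U$ and $V$ are injective, because $u$ and $v$ are vertices. Let $E=\{b:Vb\in\operatorname{range}U\}$, and let $M=-U^+V$ on $E$. Then

$$P=\{(a,b)\ge0:\ b\in E,\ a=\mathbf1+Mb\},\qquad\mathbf1\in E,\qquad M\mathbf1=-\mathbf1 .$$

Take the $\sigma_q$ to be the singular values of the injective map $M$.

Let $(a,b)$ be optimal at $\lambda$. From $F\le2N$ we get $\|b\|_2\le2N/\lambda$ and $\|Mb\|_2=\|a-\mathbf1\|_2\le3N$. Split $b=b'+b''$ along the singular directions with $\sigma_q>\lambda$ and $\sigma_q\le\lambda$, respectively. The former have $\sigma_q\ge\lambda/\kappa$ and the latter have $\sigma_q\le\kappa\lambda$. Thus

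$$\|b'\|_2\le t:=3N\kappa/\lambda,\qquad\|Mb''\|_2\le s:=2N\kappa .$$

Consequently the following point is nonnegative and belongs to $P$:

$$\tilde b=\frac{b'+t\mathbf1}{1+s+t},\qquad\tilde a=\mathbf1+M\tilde b=\frac{a-Mb''+s\mathbf1}{1+s+t}.$$

Its cost is at most $\xi^\top a+4s|S|+4\lambda t|T|\le\xi^\top a+12N^2\kappa$. The optimal cost is $\xi^\top a+f(\lambda)$, so the claim follows. ∎

**Proof of Theorem 2.** (1) Call $i\ge0$ *critical* if $|i-\log_2\sigma_q|\le4\log_2N$ for some $q$. There are at most $CN\log N$ critical indices. By (2) and Cauchy–Schwarz, they contribute at most $CN\sqrt{\log N}$ to $\sum_i\sqrt{\mathbb Ef(2^i)}$. By Lemma B.2, the other indices contribute at most

$$\sqrt{12}\,N\sum_q\ \sum_{i:\,|i-\log_2\sigma_q|>4\log_2N}2^{-|i-\log_2\sigma_q|/2}\le C .$$

By Lemma B.1, the whole path has expected $\rho_\zeta$-length at most $CN\sqrt{\ell\log N}$. Some outcome meets this bound.

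(2) The path has at most $2^N$ edges, and $\rho\le\rho_\zeta+\sqrt{N\zeta}$ on each. Apply part (1) with $\zeta=4^{-N}/N$.

(3) Take $\zeta=\delta$. Then $\rho\le3\rho_\zeta$ between vertices, since their coordinates lie in $\{0\}\cup[\delta,1]$. Every vertex other than $u$ has $\eta^\top b\ge\|c_T\|_1\ge\delta$. Hence $f(\lambda)=0$ for $\lambda>2N/\delta$, and only $C\log(N/\delta)$ indices contribute. Lemma B.1, inequality (2) and Cauchy–Schwarz finish the proof. ∎

**Proof of Theorem 1.** Apply Proposition 1 with $D=1$ and $\varepsilon=0$ to the paths in parts (2) and (3) of Theorem 2. ∎

## C Proofs in Section 3.2

Define

$$\Phi(c)=\sum_j\int_0^{c_j}\log(1+t/\zeta)\,dt .$$

On $P$ we have $0\le\Phi\le\ell$, $\nabla\Phi\in[0,\ell]^N$ and $\nabla^2\Phi=\operatorname{diag}(1/(c_j+\zeta))$.

**Lemma C.1.** *Fix $g\in\mathbb R^N$ and $\mu>0$. For $\xi$ uniform on $[0,1]^N$, let $c(\xi)$ minimize $(g+\xi)^\top c+\mu\Phi(c)$ on $P$. Let $\mathsf d(\xi)$ be the dimension of the smallest face containing $c(\xi)$. Then, for $1\le D\le N$,*

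$$\Pr(\mathsf d\ge D)\le\binom ND(\mu\ell)^D .$$

*Proof.* Adding the optimality conditions for $c=c(\xi)$ and $c'=c(\xi')$ gives

$$\mu\,(\nabla\Phi(c)-\nabla\Phi(c'))^\top(c-c')\le-(\xi-\xi')^\top(c-c').\tag{5}$$

By strong convexity, $c(\xi)$ is Lipschitz. So is $\Gamma(\xi)=-\mu\nabla\Phi(c(\xi))$.

Fix a face, and let the columns of $W$ be a basis of its direction space. When $c(\xi)$ lies in its relative interior, $W^\top(g+\xi+\mu\nabla\Phi(c))=0$. Implicit differentiation shows that, almost everywhere on that set, $\Gamma$ has Jacobian matrix

$$HW(W^\top HW)^{-1}W^\top,\qquad H=\nabla^2\Phi(c).$$

The diagonal matrix $H^{1/2}$ conjugates this to an orthogonal projection of rank $\mathsf d$. Its principal minors of order $D$ are therefore nonnegative and sum to $\binom{\mathsf d}D$.

Now fix $J\subseteq[N]$ with $|J|=D$, and fix the coordinates of $\xi$ outside $J$. The map $\xi_J\mapsto\Gamma_J$ takes values in a cube of side $\mu\ell$.

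Its fibers are convex. Indeed, equal values of $\Gamma_J$ give equal values of $c_J$, and then (5) gives equal values of $c$. The objectives with a given minimizer form a convex set.

By the area formula, almost every fiber in the unit cube is finite, and so has at most one point. The minor indexed by $J$ thus has integral at most $(\mu\ell)^D$. Summing over $J$ gives $\mathbb E\binom{\mathsf d}D\le\binom ND(\mu\ell)^D$. ∎

**Lemma C.2.** *For $1\le D\le N$ and $0<\varepsilon<1$, every standard triple has a $D$-chain in $P^\varepsilon$ of $\rho$-length at most $C\sqrt{N/D}\,\log^{3/2}(N/\varepsilon)$.*

*Proof.* Set $\zeta=(\varepsilon/4N)^2$ and $I=\lceil\log_2(4N/\varepsilon)\rceil$. Both $\ell$ and $I$ are of order $\log(N/\varepsilon)$.

*Two reductions.* The map $\tau(c)=(\sqrt{c+\zeta}-\sqrt\zeta)^2$ preserves supports and lowers each coordinate by at most $2\sqrt\zeta$. It sends $P^{\varepsilon/2}$ into $P^\varepsilon$, and $\rho(\tau c,\tau c')=\rho_\zeta(c,c')$. Restoring the endpoints $u,v$ costs at most $C$. So it suffices to find a $D$-chain in $P^{\varepsilon/2}$ of the stated $\rho_\zeta$-length.

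Next, suppose $c$ lies on a face of dimension at most $D$ and $\|c_T\|_1\le\varepsilon/2$. Then $u,\ (c_S,0),\ c$ is a valid beginning for such a chain, of length at most $C$. The same applies at $v$.

Let $C_0\ge1$ be an absolute constant, fixed below.

*Case $D\le C_0\ell$.* Use the edge path of Appendix B for $2^{-I}\le\lambda\le2^I$. At $\lambda=2^I$ we have $\|c_T\|_1\le2N/\lambda\le\varepsilon/2$, and symmetrically at the other end. By Lemma B.1 and (2), the expected $\rho_\zeta$-length is at most

$$C\sqrt{\ell IN}\le C\sqrt{N/D}\,\ell^{3/2}.$$

*Case $D>C_0\ell$.* Put $\mu=D/(e^2N\ell)$ and draw $\xi$ uniformly from $[0,1]^N$. For $\lambda\ge0$, let $c(\lambda)$ minimize

$$\xi^\top c+\mu\Phi(c)+\lambda\|c_T\|_1\quad\text{on }P,$$

and write $t(\lambda)=\|c_T(\lambda)\|_1$. Testing $u$ shows that the optimal value lies in $[0,2]$. So $t(2^I)\le\varepsilon/2$, and the argument for (2) gives $\sum_{i\ge0}2^it(2^i)\le4$. For $\lambda<\lambda'$, the optimality conditions used in (5), together with (1), give

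$$4\mu\,\rho_\zeta(c(\lambda),c(\lambda'))^2\le(\lambda'-\lambda)(t(\lambda)-t(\lambda')).\tag{6}$$

Sample $[0,2^I]$ on a grid whose step is the largest power of two not exceeding $\mu\varepsilon^2/9$. Apply (6) and Cauchy–Schwarz on $[0,1]$ and on each dyadic interval. The sampled sequence has $\rho_\zeta$-length at most

$$\frac1{2\sqrt\mu}\Big(1+\sum_{0\le i<I}\sqrt{2^it(2^i)}\Big)\le C\sqrt{I/\mu}\le C\ell\sqrt{N/D}.$$

By (6), consecutive samples satisfy $\|c-c'\|_1\le3\rho_\zeta(c,c')\le\varepsilon/2$. Insert their coordinatewise minimum between them. This point lies in $P^{\varepsilon/2}$ and is supported within both supports. The insertions at most double the length.

Repeat the construction with $S$ in place of $T$ and the same $\xi$. The two sequences meet at $\lambda=0$.

Since $\mu\ge1/(e^2N)$, there are at most $CN^2/\varepsilon^3$ samples in all. Fix $C_0$ so that this number is below $e^{C_0\ell}$. By Lemma C.1, each sample has $\mathsf d\ge D$ with probability at most $(eN\mu\ell/D)^D=e^{-D}$. For some $\xi$, all samples therefore lie on faces of dimension below $D$, and we obtain the required chain. ∎

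**Proof of Theorem 3.** Apply Lemma C.2 with $D=\min(\lceil k/2\rceil,N)$, and then Proposition 1. Here $N/D\le Cm/k$. ∎

## D Proofs in Section 3.3

**Proof of Theorem 4.** *The inputs.* Let $p\ge4$ be the even number in $\{n-3,n-2\}$, and put $\omega=\pi/p$. For integers $l$, define

$$x_l=(-\sin l\omega,\cos l\omega),\qquad e_l=(\cos l\omega,\sin l\omega).$$

The inputs are $x_0,\dots,x_{p-1},-x_0,-x_{p/2}$, together with $0$ if one more is needed.

Both coordinates of $w$ are linear functionals of $(Xw)_+$. Hence so is each $|x_l^\top w|$, with a functional of norm at most $4$. It follows that

$$\psi_l(w)=\frac{|x_{l-1}^\top w|+|x_{l+1}^\top w|-2\cos\omega\,|x_l^\top w|}{2\sin\omega}=\|w\|\,\frac{\sin\big((\omega-t_l)_+\big)}{\sin\omega}$$

is a linear functional of $(Xw)_+$ of norm at most $4p$. Here $t_l\in[0,\pi/2]$ is the angle between $w$ and the line $\mathbb Re_l$.

Write $h(w)=\sum_{l=0}^{p-1}(-1)^l\psi_l(w)=\nu^\top(Xw)_+$, where $\|\nu\|\le4p^2$. At most two terms of this sum are nonzero, and they have opposite signs. So $|h(w)|\le\|w\|$, with equality only on the lines $\mathbb Re_l$.

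Call $\{w\ne0:t_l<\omega/2\}$ *sector $l$*. The function $h$ has sign $(-1)^l$ on this sector and vanishes on its boundary.

*The labels.* Let $\theta^*$ have $p$ nonzero neurons, $\alpha_l=(-1)^l/\sqrt p$ and $w_l=\alpha_le_l$ for $0\le l<p$. Let $y^*$ be its fit, and take $y=y^*+\nu$ and $L(\hat y)=\frac12\|\hat y-y\|^2$. For a network with fit $\hat y$, expanding the square gives

$$\mathcal L(\theta)-\mathcal L(\theta^*)=\tfrac12\|\hat y-y^*\|^2+\sum_j\Big(\tfrac12\|\theta_j\|^2-\alpha_jh(w_j)\Big).\tag{7}$$

Every term is nonnegative, so $\theta^*$ is optimal. We have $R^2=2$ and $K\le n^C$.

In any optimal network, all terms of (7) vanish. Each nonzero neuron then has $\alpha_jw_j=\pm\alpha_j^2e_l$ and $\operatorname{sign}\alpha_j=(-1)^l$ for some $l$. The fit forces $\sum\alpha_j^2=1/p$ on each line, and also $\sum_j\alpha_jw_j=\frac1p\sum_le_l$. Since $e_0,\dots,e_{p-1}$ lie in an open half-plane, all the signs $\pm$ are positive. Every optimum is thus obtained by splitting neurons of $\theta^*$, and $\delta=1/p$.

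*Few slots can be light.* Suppose the excess in (7) is at most $\varepsilon_0=(4n)^{-4}$. Then, for each $l$,

$$(-1)^l\sum_j\alpha_j\psi_l(w_j)\ge\frac1p-4p\sqrt{2\varepsilon_0}.$$

Each summand is at most $\frac12\|\theta_j\|^2$. A neuron outside sector $l$ with a positive summand has $\alpha_jh(w_j)\le0$. By (7), such neurons contribute at most $\varepsilon_0$ in total. Hence

$$\sum_{j\text{ in sector }l}\|\theta_j\|^2\ge2\Big(\frac1p-4p\sqrt{2\varepsilon_0}-\varepsilon_0\Big)\ge\frac1p .$$

Call a slot *light* if $\|\theta_j\|^2<1/p$. Every sector is occupied, so at least $2p-m$ sectors contain exactly one slot, and that slot is not light. At most $2(m-p)$ slots are therefore light.

*The length.* Let $\theta'$ be a cyclic shift by one of the $p$ nonzero neurons of $\theta^*$. Consider a rectifiable path between them with excess at most $\varepsilon_0$.

Each of these $p$ slots must leave its sector. At that moment $h(w_j)=0$, so (7) gives $\|\theta_j\|^2\le2\varepsilon_0\le1/(4p)$. Shrinking and then growing again, the slot travels at least $1/\sqrt p$ while light. By Cauchy–Schwarz,

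$$\sqrt p\le\int\sum_{j\text{ light}}\|\dot\theta_j\|\,dt\le\sqrt{2(m-p)}\int\|\dot\theta\|\,dt .$$

The length is thus at least $\sqrt{p/(2(k+3))}$. It is also at least $\|\theta^*-\theta'\|\ge2$. Together these bounds prove the theorem. ∎

## E Proofs in Section 4

**Proof of Corollary 1.** Proposition 1 uses only two properties of a neuron. Its output is positively homogeneous of degree two in its parameters, and a unit neuron has output of norm at most $\|X\|_2/2$. Both hold for $(Xw)_+\alpha^\top\in\mathbb R^{n\times q}$ with the Frobenius norm. ∎

**Proof of Corollary 2.** Let $s_1,\dots,s_N$ be the facet slacks of $Q$, and let $x_0$ maximize $\sum_j\log s_j$. First-order optimality gives $\sum_js_j(x)/s_j(x_0)=N$ on the affine hull of $Q$. Thus

$$c_j(x)=\frac{s_j(x)}{Ns_j(x_0)}$$

identifies $Q$ with the intersection of an affine space and the probability simplex.

If $t=\|c(x)-c(x')\|_\infty>0$, then $x_0\pm(x-x')/(Nt)\in Q$. Therefore

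$$\|x-x'\|\le\tfrac N2\,\|c(x)-c(x')\|_\infty\operatorname{diam}Q.\tag{8}$$

Given two vertices, take one copy of each constraint column in the support of the first, and a separate copy of each column in the support of the second. This gives a standard triple with at most $2N$ coordinates.

Adding duplicate coordinates together does not increase the dimension of the smallest face containing a point, because that dimension is the nullity of the supporting columns. Edge paths therefore map to edge walks of $Q$.

Theorem 2(1) with $\zeta=1$ gives such a walk of $\ell_\infty$-length at most $CN\sqrt{\log N}$ in the coordinates $c$. Inequality (8) completes the proof. ∎
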